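# A DETERMINANTAL LIMIT LAW FOR DISCRETIZED POISSON CONTROL PROBLEMS WITH $L^p$ COST, $p\in[0,1)$, AND REGULAR RANDOM TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for the Poisson equation on the unit square or cube are discretized by finite differences. The control cost is an $L^p$ term, $p\in[0,1)$, combined with a quadratic term or with symmetric bounds. The target is random with a nondegenerate law; it may be analytic, and its fluctuations may be arbitrarily small. It is assumed to be regular, meaning that the adjoint state crosses the switching level transversally. It is proved that the nodes at which the convex relaxation of the discrete problem fails converge in law to a finite determinantal point process on the switching set. The probability that the relaxation is exact tends to the mean of a reciprocal Fredholm determinant. For $p=0$ with a quadratic term, the relaxation gap divided by the squared cell volume has a limit law, the discrete problem is solved exactly by a number of convex problems that is bounded in probability, and the same determinant gives the limiting probability that the primal-dual active set method has a fixed point.

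**Key words.** $L^0$ minimization, optimal control, convex relaxation, determinantal point process, primal-dual active set method

**AMS subject classifications.** 49M25, 49J45, 60G55, 90C11

## 1. Introduction

Control costs of $L^p$ type with $p<1$ produce sparse controls, at the price of convexity. Ito and Kunisch [9] showed that a tracking problem with $L^0$ cost can nevertheless be solved through its convex relaxation, provided that the set on which the adjoint state takes a critical value has measure zero. On a grid this criterion is no longer decisive, because a single critical node has positive weight. They observed that discretization and optimization do not commute [9, Remark 2.9], and that their primal-dual active set method terminates for some parameter values and cycles for others [9, Example 2.14]. This leads to three questions. How often does the relaxation solve the discrete problem? Where does it fail? How much combinatorial work is left when it does?

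Later algorithms for $L^0$ control costs yield stationary points [15] or minimizing sequences [16], and rounding methods for integer controls yield approximations under mesh refinement [10]. These results do not identify the discrete minimizer. Finding it is a subset selection problem, and such problems are NP-hard for general matrices [13]. Bounds of Shapley–Folkman type limit the number of fractional variables by the rank of the matrix [2], but here the rank is the number of nodes. Small gaps are known for random integer programs with few constraints and independent random columns [4, 5]. In our setting the matrix is deterministic, and a smooth random target provides no independent noise at the individual nodes.

We answer the three questions for the Poisson equation on the square and the cube, with regular targets drawn from an arbitrary nondegenerate law. The number of fractional nodes has a finite limit law, although the number of cells met by the switching set tends to infinity. The positions of these nodes form a determinantal process, whose kernel is a Green's function of the optimality system. The nearly critical nodes form an independent Poisson process.

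Two earlier ideas are close to this result. Poisson laws for lattice points in a thin strip along a prescribed random curve were obtained by Sinai and Major [14, 12]. The connection between the fractional variables of linear programs, tilings of zonotopes, and determinantal processes is used in [8], following [6]. The difficulty here is that the curve is not prescribed. Each node that switches moves the adjoint state by an amount comparable to the width of the strip, and this feedback could lock the switching set to the grid. We exclude locking by a covering argument of Hardy–Littlewood type and a Lipschitz truncation in the spirit of [1].

Section 2 contains the setting, the limit theorem, and preliminary estimates. In section 3 a change of variables in the space of targets removes most of the feedback, and Poisson statistics are established in the new variables. Section 4 returns to the original variables, where the determinants appear as Jacobians. Section 5 treats exact solution and the active set method for $p=0$.

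## 2. The discrete problem and its relaxation

### 2.1. Optimality systems

Let $\Omega=(0,1)^n$ with $n\in\{2,3\}$. Let $Y=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $S$ be the inverse of the Dirichlet operator $-\Delta$. For a target $z\in Y$ we consider

$$\min_u\ \tfrac12|Su-z|^2+\int_\Omega\varphi(u)\,d\omega. \tag{2.1}$$

The cost is one of

$$\varphi(u)=\tfrac\alpha2u^2+\beta|u|^p,\qquad \varphi(u)=\begin{cases}\beta|u|^p,&|u|\le b,\\ \infty,&|u|>b,\end{cases} \tag{2.2}$$

where $\alpha,\beta,b>0$, $p\in[0,1)$, and $0^0=0$.

Let $d>0$ minimize $\varphi(u)/u$ over $u>0$, and put $c=\varphi(d)/d$. The convex envelope $\varphi^{**}$ equals $c|u|$ on $[-d,d]$. It differs from $\varphi$ exactly for $0<|u|<d$, and it dominates a positive multiple of $u^2$. The graph $\Phi=\partial\varphi^*$ is odd and maximal monotone. It vanishes on $(-c,c)$, satisfies $\Phi(c)=[0,d]$, and has a bounded continuous derivative $\Phi'$ off $\pm c$. For the first cost the last property follows from $\varphi''\ge\alpha(1-p/2)$ on $[d,\infty)$. For the second, $\Phi'=0$.

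The relaxed problem, with $\varphi^{**}$ in place of $\varphi$, has a unique solution. It is characterized by

$$x=Su,\qquad q=S(z-x),\qquad u\in\Phi(q)\ \text{ a.e.} \tag{2.3}$$

Thus $q$ is the negative of the adjoint state in [9].

Let $e_k=2^{n/2}\prod_j\sin(\pi k_j\omega_j)$ and $\lambda_k=\pi^2|k|^2$ for $k\in\{1,2,\dots\}^n$, and set
$$V_m=\operatorname{span}\{e_k:k\in\{1,\dots,m\}^n\}.$$
For $h=1/M$, $M\in\mathbb N$, we denote the interior nodes of the uniform grid by $\omega_i$ and the cell volume by
$$\nu=h^n.$$
Grid functions are identified with their interpolants in $V_{M-1}$, so that $|v|^2=\nu\sum_iv(\omega_i)^2$. The $(2n+1)$-point operator $-\Delta_h$ has eigenvectors $e_k$ and eigenvalues
$$\lambda_{k,h}=4h^{-2}\sum_j\sin^2(\pi k_jh/2)\ge4|k|^2.$$
The continuous and discrete Green's functions are
$$a(\omega)=\sum_k\lambda_k^{-1}e_k(\omega)e_k,\qquad a_i=\sum_{k\in\{1,\dots,M-1\}^n}\lambda_{k,h}^{-1}e_k(\omega_i)e_k.$$
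Since $\sum|k|^{-4}<\infty$, the map $a:\bar\Omega\to Y$ is continuous and $\max_i|a_i-a(\omega_i)|\to0$. The $a_i$ are linearly independent, and so are the $a(\omega)$, $\omega\in\Omega$.

The discrete state is $S_hu=\nu\sum_iu_ia_i$, and the discrete problem is to minimize

$$J_h(u)=\tfrac12|S_hu-z|^2+\nu\sum_i\varphi(u_i). \tag{2.4}$$

Let $J_h^{**}$ denote this functional with $\varphi$ replaced by $\varphi^{**}$. Its unique minimizer $u=u(z)$ is characterized by

$$x_h=S_hu,\qquad q_i=(a_i,z-x_h),\qquad u_i\in\Phi(q_i). \tag{2.5}$$

A node is *fractional* if $0<|u_i|<d$. By uniqueness, $\min J_h=\min J_h^{**}$ if and only if no node is fractional.

To record the fractional and the nearly critical nodes together, put

$$y_i=\frac{|q_i|-c}{\nu},\qquad t_i=y_i+\min(|u_i|,d),\qquad \Xi_h(z)=\sum_i\delta_{(\omega_i,t_i)}. \tag{2.6}$$

Node $i$ is fractional exactly if $0<t_i<d$, and then $t_i=|u_i|$. Point configurations in $\bar\Omega\times\mathbb R$ carry the vague topology.

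### 2.2. The limit theorem

By odd reflection, $S$ maps $L^4(\Omega)$ continuously into $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$.

**Definition 2.1.** A target $z\in L^4(\Omega)$ is *regular* if the solution of (2.3) satisfies $\nabla q\ne0$ on $\Gamma=\{|q|=c\}$. A random target in $L^4(\Omega)$ is *nondegenerate* if, for every $m$, the conditional law of its $V_m$-component given its $V_m^\perp$-component has a Lebesgue density.

For a regular target $\Gamma$ is a null set, so the relaxed control solves (2.1), as in [9, Theorem 2.7]. We define the measure $\sigma=|\nabla q|^{-1}\mathcal H^{n-1}|_\Gamma$ and

$$B=\int_\Omega\Phi'(q)\,a\otimes a\,d\omega,\qquad g(\omega,\omega')=\big(a(\omega),(I+B)^{-1}a(\omega')\big). \tag{2.7}$$

The kernel $g$ is the Green's function of $\Delta^2+\Phi'(q)$ with Navier boundary conditions. Let $L$ be the integral operator on $L^2(\Gamma,\sigma)$ with kernel $d\cdot g$. It is positive semidefinite and of trace class, and it is nonzero if $\Gamma\ne\emptyset$. For a finite configuration $A$ with positions $\omega^1,\dots,\omega^N$ we write $g_A=[g(\omega^i,\omega^j)]_{i,j}$.

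Let $\mathcal P^\circ$ be the Poisson process with intensity $\sigma\otimes dt$ on $\Gamma\times(\mathbb R\setminus[0,d])$. We define the point process $\Xi^z$ by

$$\mathbb EF(\Xi^z)=\frac1{\det(I+L)}\sum_{N\ge0}\frac1{N!}\int_{(\Gamma\times(0,d))^N}\det g_A\ \mathbb EF(A\cup\mathcal P^\circ)\ (\sigma\otimes dt)^N(dA). \tag{2.8}$$

Fredholm's expansion of $\det(I+L)$ shows that the total mass is one. Thus the points in $\Gamma\times(0,d)$ have determinantal positions and independent uniform marks. The remaining points form an independent Poisson process.

**Theorem 2.2.** *Let $n\in\{2,3\}$, let $\varphi$ be as in (2.2), and let $z$ be a nondegenerate random target which is almost surely regular. Then $(z,\Xi_h(z))$ converges in law to $(z,\Xi^z)$ as $h\to0$. In particular, the number $N_h$ of fractional nodes satisfies*

$$\lim_{h\to0}\mathbb E\,s^{N_h}=\mathbb E\,\frac{\det(I+sL)}{\det(I+L)}\qquad(0\le s\le1),$$

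*and*

$$\lim_{h\to0}\mathbb P\big(\min J_h=\min J_h^{**}\big)=\mathbb E\,\frac1{\det(I+L)}. \tag{2.9}$$

*This limit lies strictly between $0$ and $1$ unless $\Gamma$ is almost surely empty.*

The proof is completed in section 4.

*Example* 2.3. Let $q=\gamma\prod_j\sin(\pi\omega_j)$ with $\gamma>c$. Then $z=-\Delta q+S\Phi(q)$ is regular and $\Gamma\neq\emptyset$. By Lemma 2.4 below, these properties are open in $L^4(\Omega)$, so they also hold for some sine polynomial $z_0$. Take
$$z=z_0+\sum_k\gamma_k\xi_ke_k,$$
with $\xi_k$ independent and uniform on $[-1,1]$. The theorem applies whenever all $\gamma_k$ are positive and $\sum\gamma_k$ is small. The $\gamma_k$ may decay arbitrarily fast. The theorem also applies to any nondegenerate law conditioned on regularity, provided that this event has positive probability.

### 2.3. Preliminary estimates

**Lemma 2.4.** (i) *The maps $z\mapsto x$ and $z\mapsto x_h$ are $1$-Lipschitz in $Y$. Uniformly on compact subsets of $Y$, we have $x_h\to x$ and $\max_i|q_i-q(\omega_i)|\to0$.*

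(ii) *The map $z\mapsto q$ is continuous from $L^4(\Omega)$ to $C^1(\bar\Omega)$. At a regular target, $x$ is differentiable along each $V_m$, with derivative*
$$D=K(I+K)^{-1},\qquad K=B+d\int_\Gamma a\otimes a\,d\sigma.$$
*Moreover, $\det(I-D)^{-1}=\det(I+B)\det(I+L)$.*

*Proof.* (i) By monotonicity of $\Phi$, increments of $x$ and of $z-x$ have nonnegative inner product. Hence both maps are $1$-Lipschitz, and the same argument applies to $x_h$.

For fixed $z$ the piecewise constant extensions of the discrete controls are bounded in $L^2$. Along a weakly convergent subsequence, $x_h$ converges strongly and the $q_i$ converge uniformly. The limit solves (2.3) by maximal monotonicity. This gives pointwise convergence in $z$, and equicontinuity gives uniformity on compact sets.

(ii) If $z_j\to z$ in $L^4$, then $x(z_j)$ is bounded in $H^2$ and converges in $L^2$. It therefore converges in $L^4$, which proves continuity.

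Now let $z_j=z+\tau_jv_j$, where $\tau_j\downarrow0$ and $v_j\to v$ in $V_m$. Along a subsequence, the difference quotients of $z-x$ converge weakly to some $r$. Those of $q$ then converge uniformly to $(a(\cdot),r)$.

Split $\Phi$ into a Lipschitz function and two jumps of height $d$. Dominated convergence for the first part and the coarea formula for the second show that the difference quotients of $u$ are bounded in $L^1$. They also show that these quotients converge as measures to
$$(a(\cdot),r)\,\big(\Phi'(q)\,d\omega+d\cdot\sigma\big).$$
Since $a$ is continuous, the difference quotients of $x$ converge strongly to $Kr$. Hence $v=r+Kr$, which identifies the derivative. The last formula follows by factoring out $I+B$ and using $\det(I+XX')=\det(I+X'X)$. ∎

Fix $\chi\in C_c^\infty((-1,1)^n)$, even in each variable, with $0\le\chi\le1$ and $\chi=1$ near $0$. For $m<M$ define
$$Ue_k=(1-\tfrac1m)\chi(k/m)e_k,\qquad G_{il}=(a_i,(I-U)a_l),\qquad \varepsilon=m^{-1/4}.$$
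The range of $U$ lies in $V_m$. We write $r_{ij}=|\omega_i-\omega_j|$.

**Lemma 2.5.** *With $C$ independent of $m$ and $h$, we have $|(I-U)a_i|\le C\varepsilon$, $|G_{il}|\le C\varepsilon$, and*

$$|G_{jl}-G_{il}|\le C\varepsilon\,r_{ij}\,(r_{ij}+r_{il})^{-1/4}\qquad(i\ne j). \tag{2.10}$$

*Proof.* The first two bounds follow from $\sum_{|k|\ge m/C}|k|^{-4}\le C/m$.

Expanding the products of sines expresses $G_{il}$ as a signed sum of $2^n$ terms $H(\omega_i-\omega_l')$. Here $\omega_l'$ runs through the coordinate reflections of $\omega_l$, and
$$H(\xi)=2^{-n}\sum_{0\ne k\in(-M,M]^n}\big(1-(1-\tfrac1m)\chi(k/m)\big)\lambda_{k,h}^{-2}e^{\mathrm i\pi k\cdot\xi}.$$
This function is defined on $h\mathbb Z^n/2\mathbb Z^n$. In the periodic distance, $|\omega_i-\omega_l'|\ge r_{il}$.

Take a first difference quotient of $H$, and split its periodic symbol by a smooth dyadic partition. On $|k|\sim2^s$ the symbol is $O(2^{-3s})$, and its first differences in $k$ are $O(2^{-4s})$. There are $O(2^{3s})$ terms. The trivial bound and one summation by parts therefore bound this piece by
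$$C\min\{1,(2^s|\xi|)^{-1}\}\le C\big(2^s(|\xi|+h)\big)^{-1/4},$$
where we used $2^sh\le C$. The pieces with $2^s\le m/C$ carry the additional factor $1/m$. Summing over $s$ bounds the difference quotient by $C\varepsilon(|\xi|+h)^{-1/4}$.

Now sum along a grid path from $\omega_i$ to $\omega_j$ consisting of $n$ straight segments. The result is always at most $C\varepsilon r_{ij}^{3/4}$. If $r_{il}\ge2r_{ij}$, it is at most $C\varepsilon r_{ij}r_{il}^{-1/4}$. Together these give (2.10). ∎

A set of nodes is *$\ell$-separated* if its mutual distances are at least $\ell$.

**Lemma 2.6.** *Let $\Omega'\subset\Omega$ be a closed cube, let $A$ be an $\ell$-separated set of $N<M-1$ nodes in $\Omega'$, and put*
$$V_A=\{v\in V_{N+1}:(a_i,v)=0\text{ for }i\in A\}.$$
*The following hold with $C=C(N,\ell,\Omega')$.*

(i) *There are $f_i\in V_{N+1}$, $i\in A$, with $|f_i|\le C$ and $(a_j,f_i)=\delta_{ij}$ for $i,j\in A$. They converge if $h\to0$ and the nodes of $A$ converge.*

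(ii) *For every node $\omega_j\in\Omega'$ there is $v\in V_A$ with $|v|\le1$ and $(a_j,v)\ge\operatorname{dist}(\omega_j,A)/C$.*

*Proof.* The coordinatewise map $\zeta(\omega)=\cos(\pi\omega)$ is bi-Lipschitz on $\Omega'$. If $P_0$ is a polynomial of degree at most $N$, then $P=e_{(1,\dots,1)}\,P_0\circ\zeta$ belongs to $V_{N+1}$, and $(a_j,-\Delta_hP)=P(\omega_j)$.

Given $j$, let $P_0$ be the product over $i\in A\setminus\{j\}$ of the affine functions that vanish at $\zeta(\omega_i)$ and have unit gradient pointing toward $\zeta(\omega_j)$. At most one node of $A$ is closer to $\omega_j$ than $\ell/2$. Normalizing $-\Delta_hP$ gives (i) for $j\in A$ and (ii) for $j\notin A$. ∎

## 3. Poisson statistics after a change of variables

Fix a regular target $z^*$, with associated $q^*$, $\Gamma$, and $\sigma$. Fix a closed cube $\Omega'\subset\Omega$ whose interior contains $\{|q^*|\ge c/2\}$. Constants may depend on $\varphi$, $z^*$, $N$, and $\ell$. They do not depend on $m$, $h$, or the parameters $\varrho,\Lambda,T$ introduced below.

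### 3.1. Removing the feedback

Put
$$W_h(z)=z-Ux_h(z),\qquad W(z)=z-Ux(z).$$
Since $\|U\|\le1-1/m$, these maps are homeomorphisms of $Y$ which preserve every translate of $V_m$. Their inverses $Z_h$ and $Z$ are $m$-Lipschitz. For fixed $m$, Lemma 2.4 gives $Z_h\to Z$ uniformly on compact sets.

We write $q_i[w]=q_i(Z_h(w))$, and similarly $u_i[w]$ and $y_i[w]$. If $w=W_h(z)$, then $z-x_h=w-(I-U)x_h$. Consequently

$$q_i[w']-q_i[w]=(a_i,w'-w)-\nu\sum_lG_{il}\big(u_l[w']-u_l[w]\big). \tag{3.1}$$

In these variables the controls act on $q$ only through the small kernel $G$. Their effect can still be large when many nodes are nearly critical. We measure this by
$$\delta_i[w]=\big||q_i[w]|-c\big|,\qquad \mathcal M(w,\rho)=\nu\,\#\{i:\delta_i[w]\le\rho\}.$$

**Lemma 3.1.** *Suppose that $\mathcal M(w,\rho)\le\Lambda\rho$ for all $\rho\ge\rho_0$, where $\Lambda\ge1$ and $\Lambda\varepsilon$ is sufficiently small. Then for every $w'$,*
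$$\max_i|q_i[w']-q_i[w]|\le C(|w'-w|+\rho_0),$$
$$\nu\sum_l|u_l[w']-u_l[w]|\le C\Lambda(|w'-w|+\rho_0).$$
*In particular, the last term of (3.1) is bounded by $C\Lambda\varepsilon(|w'-w|+\rho_0)$.*

*Proof.* If $\delta\ge\max_i|q_i[w']-q_i[w]|$, the structure of $\Phi$ gives

$$|u_l[w']-u_l[w]|\le C\delta+2d\,\mathbf 1_{\{\delta_l[w]\le\delta\}}. \tag{3.2}$$

Take $\delta$ equal to this maximum. The sum over $l$, multiplied by $\nu$, is at most $C\Lambda(\delta+\rho_0)$. By (3.1),
$$\delta\le C|w'-w|+C\Lambda\varepsilon(\delta+\rho_0),$$
and the term containing $\delta$ on the right can be absorbed. ∎

**Lemma 3.2.** *Let $E\subset\mathbb R$, let $\mathcal J$ be a finite set, and let $\lambda,\kappa>0$. Suppose that each $s\in E$ has a radius $\rho(s)\in(0,\rho_{\max}]$ and a set $\mathcal C(s)\subset\mathcal J$ with $\nu\,\#\mathcal C(s)\ge\lambda\rho(s)$. Suppose further that*
$$\mathcal C(s)\cap\mathcal C(s')\ne\emptyset\quad\Longrightarrow\quad|s-s'|\le\kappa(\rho(s)+\rho(s')).$$
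*Then $E$ has outer measure at most $10\kappa\nu\,\#\mathcal J/\lambda$.*

*Proof.* By Vitali's covering lemma [7], there are disjoint closed intervals with centers $s_j\in E$ and radii $\kappa\rho(s_j)$ whose fivefold enlargements cover $E$. The sets $\mathcal C(s_j)$ are disjoint. Hence $\lambda\sum_j\rho(s_j)\le\nu\,\#\mathcal J$. ∎

### 3.2. The Poisson limit

Consider any sequence of parameters with $m\to\infty$, $\varrho\to0$, and $h<1/m$. Suppose that along it we are given points $w^0\in Y$ and functions $q^0$ such that

$$q^0\to q^*\ \text{ in }C^1(\bar\Omega),\qquad h+\max_i|q_i[w^0]-q^0(\omega_i)|\le\varrho^4. \tag{3.3}$$

Fix weights $\gamma_k>0$ with $\sum\gamma_k=1$. Let $\xi_k$ be independent with a common $C^1$ density supported in $[-1,1]$, and put

$$w=w^0+\varrho\sum_{k\in\{1,\dots,m\}^n}\gamma_k\xi_ke_k. \tag{3.4}$$

This auxiliary randomness is only a device for computing Lebesgue averages. Let $\mathcal P$ be the Poisson process with intensity $\sigma\otimes dy$ on $\Gamma\times\mathbb R$.

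**Proposition 3.3.** *Under (3.3) and (3.4), the process $\mathcal N=\sum_i\delta_{(\omega_i,y_i[w])}$ converges in law to $\mathcal P$. With probability tending to one,*

$$\mathcal M(w,\rho)\le2\varepsilon^{-1/2}\rho\quad\text{for all }\rho\ge\nu. \tag{3.5}$$

*Proof.* All estimates are meant sufficiently far along the sequence. Put $\eta=\varepsilon^{1/2}$ and
$$\mathcal D=\Big\{w^0+\varrho s:\ s\in V_m,\ \sum_k|(s,e_k)|\le2\Big\}.$$
Regularity and (3.3) give $\mathcal M(w^0,\rho)\le C\rho$ for $\rho\ge\varrho$. Define the feedback
$$b_i[w]=q_i[w]-q_i[w^0]-(a_i,w-w^0).$$
Lemma 3.1 at $w^0$ and Lemma 2.5 show that, for $w\in\mathcal D$,

$$|b_i[w]|\le C\varepsilon\varrho,\qquad |q_i[w]-q_i[w^0]|\le C\varrho,\qquad \mathcal M(w,\rho)\le C(\rho+\varrho). \tag{3.6}$$

Since $|(a_j-a_i,e_k)|\le Cr_{ij}$ uniformly in $k$, they also give

$$\big|q_j[w]-q_i[w]-q^0(\omega_j)+q^0(\omega_i)\big|\le C(\varrho\,r_{ij}^{3/4}+\varrho^4). \tag{3.7}$$

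Every node with $\delta_i[w]\le2\varrho$ for some $w\in\mathcal D$ belongs to $\mathcal J=\{i:\delta_i[w^0]\le C\varrho\}$, and $\nu\,\#\mathcal J\le C\varrho$. The nodes of $\mathcal J$ lie in $\Omega'$. For each of them the sign $\varsigma_i$ of $q_i$ is constant on $\mathcal D$. We call the numbers $\nu,2\nu,4\nu,\dots$ *scales*.

*Step 1: Most parameters satisfy (3.5).* Let $\mathcal G$ be the set of $w\in\mathcal D$ for which $\mathcal M(w,\rho)\le\rho/\eta$ at all scales. Its elements satisfy (3.5).

For $w\in\mathcal D\setminus\mathcal G$, let $\rho(w)$ be the largest scale at which this inequality fails. By (3.6), $\rho(w)\le\varrho$. By maximality, $\mathcal M(w,\rho)\le2\rho/\eta$ for all real $\rho\ge\rho(w)$. Put $\mathcal C(w)=\{i:\delta_i[w]\le\rho(w)\}$.

Suppose that $w$ and $w'=w+se_{(1,\dots,1)}$ both lie in $\mathcal D\setminus\mathcal G$, and that $i\in\mathcal C(w)\cap\mathcal C(w')$. On $\Omega'$ we have $(a_i,e_{(1,\dots,1)})\ge1/C$. Thus (3.1) and Lemma 3.1 yield
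$$\rho(w)+\rho(w')\ge|s|/C-C\eta(|s|+\rho(w)).$$
Hence $|s|\le C(\rho(w)+\rho(w'))$. By Lemma 3.2, the set $\mathcal D\setminus\mathcal G$ meets each line of this direction in measure at most $C\eta\varrho$. It follows that $\mathbb P(w\notin\mathcal G)\le C\eta$.

*Step 2: Lipschitz truncation and correlations.* On $\mathcal G$, Lemma 3.1 gives
$$|b_i[w]-b_i[w']|\le C_1\eta(|w-w'|+\nu).$$
For $w\in w^0+V_m$ define
$$\tilde b_i[w]=\inf_{w'\in\mathcal G}\big(b_i[w']+C_1\eta|w-w'|\big).$$
This function is $C_1\eta$-Lipschitz. It is $O(\eta\varrho)$ on $\mathcal D$, and it differs from $b_i$ by at most $C_1\eta\nu$ on $\mathcal G$. Define $\tilde q_i$, $\tilde y_i$, and $\tilde{\mathcal N}$ by using $\tilde b_i$ in place of $b_i$. By Step 1, it suffices to prove $\tilde{\mathcal N}\to\mathcal P$.

Fix $N$, $\ell$, and $T\ge1$. Let $f$ be continuous on $(\bar\Omega\times\mathbb R)^N$ and zero unless the positions are $\ell$-separated and all heights lie in $[-T,T]$. Let $\Sigma_f$ be the sum of $f$ over ordered $N$-tuples of points of $\tilde{\mathcal N}$. We claim that

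$$\mathbb E\,\Sigma_f\to\int f\,d(\sigma\otimes dy)^N. \tag{3.8}$$

Only tuples $A\subset\mathcal J$ contribute. For such a tuple, condition on the coefficients in (3.4) outside $V_{N+1}$. The remaining component $s$ of $(w-w^0)/\varrho$ has a fixed compactly supported $C^1$ density. With $f_i$ from Lemma 2.6, the map
$$s\mapsto s+\varrho^{-1}\sum_{i\in A}\tilde b_i[w]f_i$$
differs from the identity by $O(\eta)$, both in Lipschitz seminorm and uniformly on bounded sets. It therefore changes this density by $O(\eta)$ in $L^\infty$, within a fixed bounded set.

Since $(a_j,f_i)=\delta_{ij}$ on $A$, the vector $\big((\tilde q_i[w]-q_i[w^0])/\varrho\big)_{i\in A}$ has density $\pi(\omega_A;\cdot)+o(1)$, uniformly in $A$. Here $\pi(\omega_A;\cdot)$ is the density of
$$\Big(\big(a(\omega_i),\textstyle\sum_k\gamma_k\xi_ke_k\big)\Big)_{i\in A}.$$
It has bounded support and is jointly continuous for separated positions in $\Omega'$. There are $O((\varrho/\nu)^N)$ tuples, so
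$$\mathbb E\,\Sigma_f=\sum_A\Big(\frac\nu\varrho\Big)^N\pi\Big(\omega_A;\Big(\frac{\varsigma_ic-q^0(\omega_i)}{\varrho}\Big)_{i\in A}\Big)\int f(\omega_A,y)\,dy+o(1).$$
As $h=o(\varrho)$, this Riemann sum may be replaced by the integral. The coarea formula and $\int\pi(\omega_A;\cdot)=1$ give (3.8).

It remains to exclude clusters of points and to show that rare events do not contribute to (3.8).

*Step 3: Counting near prescribed critical nodes.* Fix an $\ell$-separated set $A\subset\mathcal J$ of $N$ nodes and an orthonormal basis $(v_\mu)$ of $V_A$. Write $r_j=\operatorname{dist}(\omega_j,A)$. By Lemma 2.6, the nodes of $\Omega'$ outside $A$ can be partitioned into classes $(r,\mu)$, with $r\in2^{\mathbb Z}\cap[h/2,2]$, such that
$$r<r_j\le2r,\qquad |(a_j,v_\mu)|\ge r/C\qquad\text{for }j\text{ in class }(r,\mu).$$
Call $w\in\mathcal D$ a *crossing* if $\delta_i[w]=0$ for all $i\in A$. Fix a large $\Lambda$. Call a crossing *crowded* if, for some class and some scale $\rho$,

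$$\nu\,\#\{j\text{ in class }(r,\mu):\delta_j[w]\le\rho\}>\Lambda r^{1/2}\rho. \tag{3.9}$$

At any crossing, the nodes counted in (3.9) lie in a set $\mathcal J_r(\rho)$ which is independent of $w$, increases with $\rho$, and satisfies

$$\nu\,\#\mathcal J_r(\rho)\le Cr(\rho+\varrho r^{3/4}). \tag{3.10}$$

To see this, distinguish three ranges of $r$.

- If $r<\varrho^4$, take all nodes with $r_j\le2r$. Their weight is at most $Cr^2\le C\varrho r^{7/4}$.
- If $r$ exceeds a small fixed constant, use (3.6).
- In the remaining range, let $i\in A$ be nearest to $j$. Then $q_i[w]$ and $q_j[w]$ have the same sign, and (3.7) gives $|q^0(\omega_j)-q^0(\omega_i)|\le\rho+C\varrho r^{3/4}$. Some partial derivative of $q^0$ is bounded away from zero near $\omega_i$. Count along grid lines in that direction and use $h\le\varrho r^{3/4}$.

For large $\Lambda$, inequalities (3.9) and (3.10) force $\rho\le\varrho r^{3/4}$.

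For a crowded crossing $w$, now let $\rho(w)$ be the largest scale at which (3.9) holds for some class. Choose such a class and call it the *type* of $w$. Let $\mathcal C(w)$ be the set counted in (3.9) for this class and scale. By maximality, every class $(r',\mu')$ satisfies

$$\nu\,\#\{j\text{ in class }(r',\mu'):\delta_j[w]\le\delta\}\le2\Lambda r'^{1/2}\delta\qquad(\delta\ge\rho(w)). \tag{3.11}$$

Nodes outside $\Omega'$ have $\delta_j[w]\ge c/4$. Summing (3.11) therefore gives $\mathcal M(w,\delta)\le C\Lambda\delta$ for $\delta\ge\rho(w)$, so Lemma 3.1 applies at $w$.

Consider two crowded crossings of the same type $(r,\mu)$ with
$$w'-w=sv_\mu+\sum_{i\in A}s_if_i.$$
Put $\rho=\rho(w)$ and $\rho'=\rho(w')$. Since $q_i[w']=q_i[w]$ for $i\in A$, equation (3.1) and Lemma 3.1 give
$$\sum_{i\in A}|s_i|\le C\Lambda\varepsilon(|s|+\rho).$$
Thus (3.2) holds with $\delta=C(|s|+\rho)$.

Suppose that $j\in\mathcal C(w)\cap\mathcal C(w')$, and let $i\in A$ be nearest to $j$. Subtracting (3.1) for $i$ from (3.1) for $j$ gives
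$$q_j[w']-q_j[w]=s(a_j,v_\mu)+\sum_{i'\in A}s_{i'}(a_j-a_i,f_{i'})-\nu\sum_l(G_{jl}-G_{il})(u_l[w']-u_l[w]).$$
The second term is at most $C\Lambda\varepsilon r(|s|+\rho)$ in absolute value. For the third we use (2.10), (3.2), (3.11), and $r_{il}\ge r_l$. They give the bound
$$C\varepsilon r\Big(\delta\,\nu\sum_l(r+r_l)^{-1/4}+N\nu r^{-1/4}+\sum_{r'}r'^{-1/4}\Lambda r'^{1/2}\delta\Big)\le C\Lambda\varepsilon r(|s|+\rho)+C\varepsilon\nu.$$
On the other hand, $|q_j[w']-q_j[w]|\le\rho+\rho'$ and $|s(a_j,v_\mu)|\ge r|s|/C$. Since $\nu\le\rho$ and $\Lambda\varepsilon\to0$, we conclude that
$$|s|\le C(\rho+\rho')/r.$$

Fix a translate of $V_{N+1}$ and decompose it into *fibers* parallel to $\operatorname{span}\{f_i\}$, indexed by $V_A$. On a line in $V_A$ with direction $v_\mu$, select one crowded crossing of type $(r,\mu)$ in each fiber that contains one. Apply Lemma 3.2 with $\kappa=C/r$, $\lambda=\Lambda r^{1/2}$, and the set $\mathcal J_r(\varrho r^{3/4})$. The indices of these fibers have measure at most
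$$\frac Cr\cdot\frac{\varrho r^{7/4}}{\Lambda r^{1/2}}=\frac{C\varrho r^{1/4}}\Lambda.$$
Integrate over the lines and sum over the types. We obtain

$$\operatorname{meas}\{\text{indices of fibers containing a crowded crossing}\}\le C\varrho^{\dim V_A}/\Lambda. \tag{3.12}$$

*Step 4: Conclusion.* Let $E_A$ be the event that $|\tilde y_i[w]|\le T$ for all $i\in A$. On each fiber the map $(\tilde q_i)_{i\in A}$ is bi-Lipschitz with uniform constants. Hence $E_A$ meets the fiber in measure at most $C(T\nu)^N$. Using (3.12) and summing over the $O((\varrho/\nu)^N)$ separated sets $A$ gives

$$\sum_A\mathbb P\big(E_A,\text{ and the fiber of }w\text{ contains a crowded crossing}\big)\le CT^N/\Lambda. \tag{3.13}$$

Suppose instead that $E_A$ occurs and the fiber contains no crowded crossing. The fiber does contain a crossing $w_c=w+\sum s_if_i$. Indeed, the crossing equations read
$$s_i=\varsigma_ic-\tilde q_i[w]+\tilde b_i[w]-b_i[w_c],\qquad i\in A.$$
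Their right-hand sides are continuous and uniformly $o(\varrho)$ on $\mathcal D$, so Brouwer's theorem applies.

Since $w_c$ is not crowded, $\mathcal M(w_c,\rho)\le C\Lambda\rho$ for $\rho\ge\nu$. Hence $w_c\in\mathcal G$, and $\tilde q_j[w_c]=q_j[w_c]+O(\eta\nu)$ for all $j$. The bi-Lipschitz property now gives $|w-w_c|\le CT\nu$. Every node with $|\tilde y_j[w]|\le T$ therefore satisfies $\delta_j[w_c]\le CT\nu$. The failure of (3.9) at $w_c$ has two consequences:

- There are at most $C\Lambda T$ such nodes.
- None of those outside $A$ lies within distance $(C\Lambda T)^{-2}$ of $A$.

By the first property and (3.13), $\Sigma_f$ is the sum of a term bounded by $\|f\|_\infty(C\Lambda T)^N$ and a term of $L^1$ norm at most $C\|f\|_\infty T^N/\Lambda$. Since $\Lambda$ is arbitrary, the variables $\Sigma_f$ are uniformly integrable.

The processes $\tilde{\mathcal N}$ are tight by (3.8) with $N=1$. By the second property with $N=1$, every limit process almost surely has pairwise distinct positions. By (3.8) and uniform integrability, its factorial moment measures are then $(\sigma\otimes dy)^N$ for all $N$. These measures characterize the Poisson process [11, Chapter 4]. ∎

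## 4. The determinantal law

We use the multivariate Mecke formula [11, Chapter 4]. For nonnegative measurable $f$ it states that

$$\mathbb E\sum_{A\subset\mathcal P,\ \#A=N}f(A,\mathcal P\setminus A)=\frac1{N!}\int\mathbb Ef(A,\mathcal P)\,(\sigma\otimes dy)^N(dA). \tag{4.1}$$

The parameters excluded in section 3 have small measure in the variable $w$, but they could correspond to a large set of targets. We therefore prove only a lower bound. This suffices because the lower bound has total mass one.

**Proposition 4.1.** *Let $z^*$ be regular, and let $\mathcal B_R$ be the open ball of radius $R$ in $V_m$. For every bounded continuous $F\ge0$,*

$$\liminf_{m\to\infty}\ \liminf_{R\to0}\ \liminf_{h\to0}\ \frac1{\operatorname{meas}\mathcal B_R}\int_{z^*+\mathcal B_R}F(\Xi_h(z))\,dz\ \ge\ \mathbb EF(\Xi^{z^*}). \tag{4.2}$$

*Proof.* By a diagonal argument, it suffices to consider sequences with $m\to\infty$ in which $R$ is as small as we wish given $m$, and $h$ is as small as we wish given $m$ and $R$. The objects $B,D,g,L$ refer to $z^*$.

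*Step 1: Choice of parameters.* Put $\kappa=m^{-n-1}$ and
$$\mathcal E=W(z^*)+(1-\kappa)(I-UD)\mathcal B_R.$$
By Lemma 2.4, we can take $R$ so small that
$$Z(\mathcal E)\subset z^*+\mathcal B_{(1-\kappa/2)R},\qquad \|q(z)-q^*\|_{C^1}\le1/m\ \text{ on }z^*+\mathcal B_R.$$
Since $\dim V_m=m^n$, $D$ is of trace class, and $U\to I$ strongly,

$$\frac{\operatorname{meas}\mathcal E}{\operatorname{meas}\mathcal B_R}\to\det(I-D)=\frac1{\det(I+B)\det(I+L)}. \tag{4.3}$$

Next choose $\varrho\le1/m$ so small that translations in $V_m$ of length at most $\varrho$ change the uniform law on $\mathcal E$ by at most $1/m$ in total variation. Finally take $h$ so small that the following hold:

- The inequality in (3.3) holds for every $w^0\in\mathcal E$, with $q^0=q(Z(w^0))$.
- $Z_h$ maps the $h$-neighborhood of $\mathcal E$ in $z^*+V_m$ into $z^*+\mathcal B_R$.
- $\max_i|q_i(z)-q^*(\omega_i)|\le2/m$ on $z^*+\mathcal B_R$.

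Proposition 3.3 applies to every sequence of base points $w^0\in\mathcal E$. Averaging over $w^0$ shows that both of its conclusions hold when $w$ is uniformly distributed on $\mathcal E$.

*Step 2: The Jacobian for a given fractional set.* Let $A$ be an $\ell$-separated set of at most $N_0$ nodes in $\Omega'$, possibly empty. Let $\mathcal Z_A$ consist of those $z\in z^*+\mathcal B_R$ for which the nodes of $A$ are fractional and $|q_j|\ne c$ for all $j\notin A$. These sets are relatively open and pairwise disjoint. On $\mathcal Z_A$ define
$$\Psi_A(z)=W_h(z)+\nu\sum_{i\in A}u_i(z)f_i.$$

Let $\mathbf a,\mathbf f:\mathbb R^A\to Y$ have columns $a_i$ and $f_i$, so that $\mathbf a^*\mathbf f=I$. Put
$$B_h=\nu\sum_{j\notin A}\Phi'(q_j)\,a_j\otimes a_j,\qquad Q=(I+B_h)^{-1},\qquad \mathbf g=\mathbf a^*Q\mathbf a.$$
Uniformly in $A$ and $z$, we have $B_h\to B$ in trace norm and $\mathbf g-g_A\to0$. The matrices $g_A^{-1}$ are uniformly bounded.

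Linearize (2.5) in a direction $v$. The derivatives $r'$ of $z-x_h$ and $u'$ of $(\nu u_i)_{i\in A}$ satisfy
$$(I+B_h)r'+\mathbf au'=v,\qquad \mathbf a^*r'=0.$$
The unique solution is
$$u'=\mathbf g^{-1}\mathbf a^*Qv,\qquad r'=Q(v-\mathbf au').$$
By the implicit function theorem, $\Psi_A$ is $C^1$, and
$$\Psi_A'=\big[I+(\mathbf f-Q\mathbf a)\mathbf g^{-1}\mathbf a^*\big]Q+(I-U)x_h'.$$
We have $x_h'=\nu\sum_ja_j\otimes\nabla u_j$ and $\nu\sum_j|\nabla u_j|\le C$. By Lemma 2.5, the last term thus has trace norm $O(\varepsilon)$. The first term has determinant
$$\det Q\cdot\det\big(I+\mathbf g^{-1}\mathbf a^*(\mathbf f-Q\mathbf a)\big)=\frac{\det Q}{\det\mathbf g}.$$
The range of $\Psi_A'-I$ lies in $V_m$, so the determinant of $\Psi_A'$ on $V_m$ equals its Fredholm determinant on $Y$. Hence

$$\det\Psi_A'=\frac{1+o(1)}{\det(I+B)\det g_A}. \tag{4.4}$$

Apply the area formula [7] on each $\mathcal Z_A$, retain only image points in $\mathcal E$, and use (4.3). The average in (4.2) is at least

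$$\frac{1-o(1)}{\det(I+L)}\ \mathbb E\sum_A\det g_A\sum_{z\in\mathcal Z_A,\ \Psi_A(z)=w}F(\Xi_h(z)), \tag{4.5}$$

where $w$ is uniform on $\mathcal E$.

*Step 3: Construction of preimages.* By Skorokhod's representation we may assume that, almost surely, $\mathcal N\to\mathcal P$ and (3.5) eventually holds. Take a set $A_\infty$ of at most $N_0$ points of $\mathcal P$, with heights in $(0,d)$ and positions more than $\ell$ apart. Let $A$ be the corresponding set of nodes, and let $\varsigma_j$ be the sign of $q_j[w]$.

For $\theta\in[0,d]^A$ put
$$z_\theta=Z_h\Big(w-\nu\sum_{i\in A}\varsigma_i\theta_if_i\Big).$$
This point lies in $z^*+\mathcal B_R$, because $\nu=o(h)$. By Brouwer's theorem there is $\theta$ with $\theta_i=\min(|u_i(z_\theta)|,d)$ for all $i\in A$.

Lemma 3.1 and (3.5) show that $y_j(z_\theta)-y_j[w]$ is bounded uniformly in $j$. For nodes with bounded $y_j[w]$ they give
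$$y_j(z_\theta)=y_j[w]-\varsigma_j\sum_{i\in A}\varsigma_i\theta_i(a_j,f_i)+O(\varepsilon^{1/2}).$$
For $i\in A$ this says that $t_i(z_\theta)=y_i[w]+o(1)$. Thus these nodes are eventually fractional, and $\theta$ converges to the heights of $A_\infty$.

The remaining points $(\omega_j,y_j(z_\theta))$ converge to the image of $\mathcal P\setminus A_\infty$ under a shear
$$(\omega,y)\mapsto(\omega,y-\psi(\omega)).$$
The bounded function $\psi$ depends only on $A_\infty$. By (4.1), almost surely no sheared point has height zero, simultaneously for all choices of $A_\infty$. Hence eventually $z_\theta\in\mathcal Z_A$ and $\Psi_A(z_\theta)=w$. Moreover, $\Xi_h(z_\theta)$ converges to the union of $A_\infty$ and the sheared configuration, with the positive heights of the latter increased by $d$.

Insert these preimages in (4.5), and apply Fatou's lemma and (4.1). A fixed shear preserves the law of $\mathcal P$, and increasing the positive heights by $d$ turns $\mathcal P$ into $\mathcal P^\circ$. We obtain the right-hand side of (2.8), restricted to $N\le N_0$ and to positions more than $\ell$ apart. Letting $N_0\to\infty$ and $\ell\to0$ proves (4.2). ∎

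*Proof of Theorem* 2.2. Let $0\le F\le1$ be continuous, and let $\psi\ge0$ be a bounded measurable function of the target. Denote by $F_m(z^*)$ the two inner lower limits in (4.2), with $R$ running through powers of two. This is a Borel function of $z^*$.

On any translate of $V_m$, every weak-$*$ accumulation point of $F(\Xi_h(\cdot))$ in $L^\infty$ is at least $F_m$ almost everywhere, by Lebesgue's differentiation theorem. Integrate against $\psi$ times the conditional density from Definition 2.1. Fatou's lemma in the $V_m^\perp$-component then gives
$$\liminf_{h\to0}\mathbb E[\psi(z)F(\Xi_h(z))]\ge\mathbb E[\psi(z)F_m(z)].$$
Let $m\to\infty$. By Proposition 4.1 and Fatou's lemma, the left-hand side is at least $\mathbb E[\psi(z)F(\Xi^z)]$. The same argument for $1-F$ gives the matching upper bound. This proves joint convergence in law.

Almost surely $\Xi^z$ has no point of height $0$ or $d$. Hence $N_h$ converges in law to the number of its points in $\Gamma\times(0,d)$. The generating function follows from (2.8) and Fredholm's expansion, and $s=0$ gives (2.9). ∎

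## 5. $L^0$: Exact solution and the active set method

In this section
$$\varphi(u)=\tfrac\alpha2u^2+\beta|u|^0,$$
so that $c=\sqrt{2\alpha\beta}$ and $d=c/\alpha$. This is the cost in [9, problem (2.27)].

### 5.1. Exact solution

For a set $\mathcal I$ of nodes, let $J^{\mathcal I}$ be the minimum of the convex quadratic functional
$$\tfrac12|S_hv-z|^2+\nu\sum_{i\in\mathcal I}\big(\tfrac\alpha2v_i^2+\beta\big)$$
over grid functions $v$ supported in $\mathcal I$. Then $\min J_h=\min_{\mathcal I}J^{\mathcal I}$. The following procedure is an instance of the core method of Balas and Zemel [3].

**Enumeration of the core.**

- Solve (2.5). Put $\mathcal I_0=\{i:|q_i|\ge c\}$ and $\gamma=J^{\mathcal I_0}-\min J_h^{**}$.
- Form the core $\mathcal K=\{i:d\nu^2|y_i|\le2\gamma\}$.
- Compute $J^{\mathcal I}$ for the $2^{\#\mathcal K}$ sets that agree with $\mathcal I_0$ outside $\mathcal K$, and return the best control.

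For a point $(\omega_j,t_j)$ of $\Xi^z$, let $\theta_j$ be the projection of $t_j$ onto $[0,d]$. Put $y_j=t_j-\theta_j$ and $\varsigma_j=\operatorname{sign}q(\omega_j)$. Define

$$\mathcal R=\min\Big\{\frac12\sum_{j,l}\varsigma_j\varsigma_l\,\tau_j\tau_l\,g(\omega_j,\omega_l)+\sum_j|y_j\tau_j|\Big\}. \tag{5.1}$$

The minimum is over finitely supported $\tau$ with $\theta_j+\tau_j\in\{0,d\}$ for all $j$.

**Theorem 5.1.** *For every target, enumeration of the core returns a global minimizer of $J_h$. If $z$ is nondegenerate and almost surely regular, then the following hold.*

(i) *For every $\delta>0$ there is $C_\delta$, depending on the law of $z$ but not on $h$, such that $\mathbb P(\#\mathcal K\le C_\delta)\ge1-\delta$.*

(ii) *The scaled gap $h^{-2n}(\min J_h-\min J_h^{**})$ converges in law to the finite random variable $\mathcal R$, and $\mathbb P(\mathcal R=0)=\mathbb E\det(I+L)^{-1}$.*

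*Proof.* Expand the tracking term about the relaxed solution $u$. We use
$$\varphi^{**}(u_i)=q_iu_i-\varphi^*(q_i),\qquad \varphi^*(q)=\frac{(q^2-c^2)^+}{2\alpha}.$$
Completing the square in $v_i$, $i\in\mathcal I$, gives

$$J^{\mathcal I}-\min J_h^{**}=\frac12\big(X_{\mathcal I},(I+B_{\mathcal I})^{-1}X_{\mathcal I}\big)+\nu^2\sum_{i\in\mathcal I\triangle\mathcal I_0}\frac{|q_i|+c}{2\alpha}\,|y_i|, \tag{5.2}$$

where
$$X_{\mathcal I}=\nu\sum_i\Big(\mathbf 1_{\mathcal I}(i)\frac{q_i}\alpha-u_i\Big)a_i,\qquad B_{\mathcal I}=\frac\nu\alpha\sum_{i\in\mathcal I}a_i\otimes a_i.$$
Each node of $\mathcal I\triangle\mathcal I_0$ contributes at least $d\nu^2|y_i|/2$ to (5.2). An optimal set therefore differs from $\mathcal I_0$ only within $\mathcal K$. This proves correctness.

Only nodes with $|q_i|=c$ contribute to $X_{\mathcal I_0}$. Consequently
$$\gamma\le C\nu^2\big(\#\{i:0\le t_i\le d\}\big)^2.$$
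Assertion (i) now follows from the tightness of $\Xi_h$.

For (ii), use a Skorokhod representation of the joint convergence in Theorem 2.2. Along almost every sample, $\gamma/\nu^2$ is bounded. Hence there is $T$ such that the discrete minima and the minimum (5.1) involve changes only at points with $|y|<T$. We choose $T$ so that no limit point has $|y|=T$.

Only finitely many patterns remain, and we pass to the limit in (5.2) for each of them. Since $\Gamma$ is a null set, $B_{\mathcal I}\to B$. Also
$$X_{\mathcal I}/\nu\to\sum_j\varsigma_j\tau_ja(\omega_j),$$
and $(|q_i|+c)/(2\alpha)\to d$ at the nodes concerned. This proves convergence to $\mathcal R$.

If $\Xi^z$ has no point in $\Gamma\times(0,d)$, then $\tau=0$ is admissible and $\mathcal R=0$. Otherwise every admissible $\tau$ is nonzero. The minimum is attained and the matrices $g_A$ are positive definite, so $\mathcal R>0$. ∎

### 5.2. The primal-dual active set method

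Given an active set $\mathcal I$, the unregularized method of [9, section 2.4] solves the state and adjoint equations with $u_i=q_i/\alpha$ on $\mathcal I$ and $u_i=0$ elsewhere. It then replaces $\mathcal I$ by $\{i:|q_i|\ge c\}$.

**Corollary 5.2.** *Let $z$ be nondegenerate and almost surely regular. The probability that the discrete primal-dual active set method has a fixed point tends to $\mathbb E\det(I+L)^{-1}$. With the complementary limiting probability, it enters a cycle of period at least two from every initial set.*

*Proof.* A fixed point solves (2.5), and hence it is the relaxed solution. The relaxed solution is a fixed point exactly if no $t_i$ lies in $[0,d)$. Theorem 2.2 gives the limiting probability of this event. In the absence of a fixed point, every orbit of a map on a finite set ends in a cycle of period at least two. ∎

*Remark* 5.3. If $\Gamma\ne\emptyset$ with positive probability, cycling thus persists under mesh refinement, although the continuous problem is almost surely solvable without relaxation. The corollary does not assert that the iteration converges whenever a fixed point exists.

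*Remark* 5.4. The proofs give no rate of convergence in $h$, and they do not cover targets for which transversality fails. They use no arithmetic equidistribution of the nodes. An extension to other domains or discretizations would chiefly require counterparts of Lemmas 2.5 and 2.6, which are proved here only for finite differences on the square and the cube.
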